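# Unreported infections in a heterogeneous SIS reaction–diffusion model: a mobility dichotomy for point-seeded and generic outbreaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether case reports determine the infections that go unreported. The model is the susceptible–infected–susceptible (SIS) reaction–diffusion system with standard incidence. The transmission rate, the recovery rate and the reporting fraction are unknown functions of position. The two diffusivities and the initial densities are also unknown, and the total population is given. The datum is the spatial density of reports from one outbreak over an arbitrarily short time interval.

For two classes of outbreaks, we prove that this datum determines all the unknowns if and only if the susceptible and infected diffusivities differ. It then determines $\mathcal R_0$ and the true prevalence. When the diffusivities agree, exactly one scalar remains free. In the first class, the coefficients are continuous, the infection starts at finitely many points, and the result holds for every outbreak. In the second, the coefficients are smooth, and the result holds for almost every positive continuous initial infection.

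For these generic outbreaks we also prove an interior Lipschitz estimate. Its constant has the optimal order $\varepsilon^{-2}$ for an infection of size $\varepsilon$. Suppose that the diffusivities differ and that white noise of level $\varepsilon\sigma$ is added. Under smoothness and prior mass conditions, the posterior recovers $\mathcal R_0$ and the reporting fraction if $\sigma\to0$ and $\sigma\le\varepsilon^{2+a}$ for some $a>0$. If $\sigma\ge\varepsilon^2$, no procedure consistently determines the scale of the infection.

**Keywords.** SIS epidemic model, under-reporting, inverse coefficient problems, identifiability, basic reproduction number, posterior contraction

**MSC codes.** 35R30, 35K57, 92D30, 62F15

## 1. Introduction

Surveillance records only part of an outbreak, and the recorded fraction varies from place to place. The same map of cases could come from a small epidemic that is well reported or from a large one that is mostly missed. These situations call for different interventions. We study when the reports themselves can tell them apart.

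We work with the SIS reaction–diffusion model of Allen, Bolker, Lou and Nevai [1]. It has spatially varying transmission and recovery rates $\beta,\gamma$ and diffusivities $d_S,d_I$. Duong [8] developed Bayesian inference for this model with known initial densities. That paper shows that early prevalence depends at leading order only on $q=\beta-\gamma$ and $d_I$. This pair fixes the sign of $\mathcal R_0-1$, but not its size. The closing section of [8] raises three further problems: posterior contraction as the noise decreases relative to the infection, unknown initial densities, and inference from the reported case density $J=r\gamma I$. Here $r(x)$ is the reporting fraction. We treat these problems together, for spatially resolved reports and unknown $r$.

Under-reporting has been studied extensively in ordinary differential equation models [6, 14, 16]. In the well-mixed SIS model, an unknown fraction of the prevalence does not identify the parameters [9]. In stochastic SIR models, the reporting fraction is absorbed into an effective population size, which is hard to learn early in an outbreak [2].

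For the spatial SIS model, the optimization results of [7, 21] use observations of both densities. Carleman estimates give uniqueness for a spatial SIR model [12] and for two-component parabolic systems [3], using calibrated measurements that include the state at one time. Structural identifiability has been analysed for polynomial equations with scalar parameters [5], for partially observed linear systems [4], and for fully observed parabolic equations [18]. In our problem, one component is never measured and the other is measured only up to an unknown function. We know of no earlier uniqueness theorem in this setting.

The role of mobility appears when the system is written in terms of $I$ and $N=S+I$:
$$
\partial_tI=d_I\Delta I+qI-\beta\frac{I^2}{N},\qquad
\partial_tN=d_S\Delta N+(d_I-d_S)\Delta I. \tag{1.1}
$$
For fixed $q$ and $N$, the first equation is invariant under $(I,\beta)\mapsto(I/c,c\beta)$. A change in the reporting fraction can compensate for the factor $1/c$. If $d_S=d_I$, the second equation is invariant too, and the ambiguity of the well-mixed model survives. If $d_S\ne d_I$, the infection displaces the population in proportion to its true size. This displacement feeds back into the reports through $N$. The task is to show that this effect cannot be imitated by changing the other unknown functions.

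We obtain the following results, with the total population assumed known.

1. For continuous coefficients and every outbreak that starts at finitely many points, we find all parameters of that class that give the same reports (Theorem 4.1). There is exactly one if $d_S\ne d_I$. There is an explicit one-parameter family if $d_S=d_I$. The time, places and sizes of the introductions are unknown.
2. We prove the same dichotomy for smooth coefficients, every positive continuous population profile, and almost every initial infection (Theorem 5.4). In this class, if $d_S\ne d_I$, reports from any open subregion determine the rates and the true infected fraction in that subregion.
3. For these generic outbreaks we prove Lipschitz stability on a dense open subset of the domain, with the data measured in $C^{10}$ (Theorem 5.3). For an infection of size $\varepsilon$, the constant is of order one for $(q,d_I)$. If $d_S\ne d_I$, it is of order $\varepsilon^{-2}$ for the separate rates, and this power is optimal (Proposition 5.5).
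4. We deduce posterior contraction under smoothness and prior mass conditions. We also show that $2$ is the critical exponent for the relative noise level (Theorem 6.1).

In Section 5 we eliminate a hidden state and compare coefficients. This idea comes from the differential-algebraic approach to identifiability [5, 13]. The use of analyticity to obtain generic statements is familiar from [19]. Here the unknowns are functions, and we must prove the required independence for solutions of the initial-boundary value problem, uniformly as $\varepsilon\to0$. The passage from stability to posterior contraction follows a standard scheme [10, 17].

Section 2 specifies the model, and Section 3 gives the forward estimates. Sections 4 and 5 treat the two classes of outbreaks. Section 6 concerns the posterior, and Section 7 discusses the scope of the results. Appendix A contains two auxiliary lemmas.

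## 2. Model, parameters, and observations

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected domain with smooth boundary. The densities satisfy
$$
\partial_tS=d_S\Delta S-f,\qquad \partial_tI=d_I\Delta I+f,\qquad
f=\beta\frac{SI}{S+I}-\gamma I, \tag{2.1}
$$
with $\partial_\nu S=\partial_\nu I=0$ on $\partial\Omega$. We write $N=S+I$, $q=\beta-\gamma$ and $\alpha=d_I-d_S$. The total population is conserved, and we normalize it by
$$
\int_\Omega N\,dx=1. \tag{2.2}
$$

Fix $0<t_0<t_1$ and put $Q=\Omega\times(t_0,t_1)$. As in [8, Section 7], a fraction $r(x)$ of the recoveries is reported. The observation is
$$
J=\kappa I\quad\text{on }Q,\qquad \kappa=r\gamma .
$$
A parameter $\theta$ consists of positive functions $\beta,\gamma,\kappa\in C(\overline\Omega)$, positive constants $d_S,d_I$, and an initial state satisfying (2.2). We do not need the constraint $r\le1$. Quantities belonging to a second parameter $\tilde\theta$ carry a tilde.

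### 2.1. Two classes of outbreaks

The class $\mathcal X_{\rm pt}$ describes point introductions. The solution starts at a time $t_*<t_0$ from
$$
I(t_*)=\sum_{x\in K}a_x\delta_x,\qquad S(t_*)=s_0+\sum_{x\in K}b_x\delta_x .
$$
Here $K\subset\Omega$ is finite and nonempty, $a_x>0$, $b_x\ge0$, and $s_0\in C^1(\overline\Omega)$ is positive. Thus groups with unknown infected proportions join a resident susceptible population. All of $t_*,K,a_x,b_x,s_0$ are part of $\theta$.

The class $\mathcal X_{\rm dist}$ describes distributed infections. Here $\beta,\gamma,\kappa\in C^\infty(\overline\Omega)$. The solution starts at time zero from a positive population profile $N_0\in C(\overline\Omega)$ and an infected profile
$$
i_0\in\mathcal U(N_0):=\{v\in C(\overline\Omega):0<v<N_0\text{ on }\overline\Omega\}.
$$

Call a subset of $\mathcal U(N_0)$ *thin* if it is covered by the zero sets of countably many real-analytic functions on $\mathcal U(N_0)$, none identically zero. *Almost every* $i_0$ means every $i_0$ outside a thin set. Thin sets are meagre. By Lemma A.1, they also have probability zero under random series priors, including the Gaussian series priors used in [8].

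### 2.2. The epidemic threshold and the scale of the infection

The principal eigenvalue and the basic reproduction number are given by
$$
\lambda_*=\sup_{\varphi}\frac{\int_\Omega(q\varphi^2-d_I|\nabla\varphi|^2)}{\int_\Omega\varphi^2},\qquad
1-\frac1{\mathcal R_0}=\sup_{\varphi}\frac{\int_\Omega(q\varphi^2-d_I|\nabla\varphi|^2)}{\int_\Omega\beta\varphi^2}, \tag{2.3}
$$
where $0\ne\varphi\in H^1(\Omega)$. The second formula rearranges the definition in [1]. Both quantities are continuous in the coefficients for the supremum norm [8, Section 6].

For $c>0$, define $\theta_c$ by the substitutions
$$
\beta\mapsto c\beta,\qquad \gamma\mapsto\gamma+(c-1)\beta,\qquad \kappa\mapsto c\kappa,
$$
and by dividing the initial infected density by $c$. The initial value of $N$, the starting time and the diffusivities are unchanged. For $c\ge1$, $\theta_c$ belongs to the same class as $\theta$. For $c<1$, we use the notation only when this remains true.

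**Proposition 2.1.** *We have $\lambda_*(\theta_c)=\lambda_*(\theta)$ and*
$$
1-\frac1{\mathcal R_0(\theta_c)}=\frac1c\Bigl(1-\frac1{\mathcal R_0(\theta)}\Bigr).
$$
*If $d_S=d_I$, then $I_{\theta_c}=I_\theta/c$ and $J_{\theta_c}=J_\theta$.*

*Proof.* The substitution preserves $q$, so the first two claims follow from (2.3). If $d_S=d_I$ and $c\ge1$, then $(I/c,N)$ solves (1.1) for $\theta_c$, with a nonnegative susceptible density. For $c<1$, use $\theta=(\theta_c)_{1/c}$. ∎

**Remark 2.2.** Some condition on the outbreak is necessary even if $d_S\ne d_I$. For constant coefficients and constant initial data, diffusion has no effect, and $J_{\theta_c}=J_\theta$. The reports from an endemic equilibrium are reproduced by any other endemic equilibrium, with $\tilde\kappa=J/\tilde I$.

## 3. Analysis of the forward problem

Let $P_t$ be the Neumann heat semigroup with unit diffusivity, and let $p_t(x,y)>0$ be its kernel. On $C(\overline\Omega)$ it is an analytic semigroup whose generator has domain
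$$
\mathcal D=\Bigl\{u\in\bigcap_{p<\infty}W^{2,p}(\Omega):\Delta u\in C(\overline\Omega),\ \partial_\nu u=0\Bigr\};
$$
see [15, Section 3.1]. By the chain rule, a smooth function of finitely many elements of $\mathcal D$ belongs to $\mathcal D$.

Let $\Gamma_t(z)=(4\pi t)^{-d/2}e^{-|z|^2/4t}$. For $x$ in a compact subset of $\Omega$,
$$
\sup_{y\in\overline\Omega}|p_t(x,y)-\Gamma_t(x-y)|\le Ce^{-c/t},\qquad 0<t\le1. \tag{3.1}
$$
Indeed, the difference solves the heat equation in $y$ with zero initial value and exponentially small Neumann data.

In this section the starting time is zero, and $\Lambda=\|\beta\|_\infty+\|\gamma\|_\infty$.

**Lemma 3.1.** *In either class, (2.1) has a unique global nonnegative mild solution. It satisfies*
$$
e^{-\Lambda t}P_{d_It}I(0)\le I(t)\le e^{\Lambda t}P_{d_It}I(0),\qquad
S(t)\ge e^{-\Lambda t}P_{d_St}S(0). \tag{3.2}
$$
*The map $t\mapsto(S(t),I(t))$ is real analytic from $(0,\infty)$ into $\mathcal D^2$. Moreover, $N$ is bounded away from zero on $\overline\Omega\times[1,\infty)$.*

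*Proof.* The reaction $f$ is globally Lipschitz on the nonnegative quadrant. Both $\Lambda S-f$ and $\Lambda I+f$ are nonnegative there. Apply Picard iteration with these reactions and the semigroups $e^{-\Lambda t}P_{d_St}$, $e^{-\Lambda t}P_{d_It}$, in the nonnegative cone of $L^\infty(0,T;L^1)^2$. This gives existence, uniqueness and the lower bounds in (3.2).

Iterating Duhamel's formula with $|f|\le\Lambda I$ gives the upper bound. It follows that
$$
S(t)\le P_{d_St}S(0)+\Lambda e^{\Lambda t}\int_0^tP_{d_S(t-u)+d_Iu}I(0)\,du .
$$
Hence the solution is bounded, continuous and positive at positive times.

The reaction is analytic on $\{N>0\}\subset C(\overline\Omega)^2$. Solutions of a sectorial equation with analytic reaction are jointly analytic in positive time, initial data and parameters [11, Theorem 3.4.4 and Corollary 3.4.6]. The equations then give analyticity into $\mathcal D^2$. For the last assertion, apply (3.2) from time $t-1$, and use (2.2) and the positivity of the heat kernel. ∎

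The next lemma isolates the effect of $d_S$ near an introduction. If the arriving group has no susceptible members, this effect first appears through those who recover.

**Lemma 3.2.** *Let $\theta\in\mathcal X_{\rm pt}$, and choose coordinates so that $0\in K$. Write $a=a_0$, $b=b_0$ and $N_\ell(z)=\ell^dN(\ell z,\ell^2)$. As $\ell\downarrow0$, in $L^1$ of the unit ball,*
$$
N_\ell\to a\Gamma_{d_I}+b\Gamma_{d_S}. \tag{3.3}
$$
*If $b=0$ or $d_S=d_I$, then in the same norm*
$$
N_\ell=(a+b)\Gamma_{d_I}+\ell^d\bigl(s_0(0)+\ell\nabla s_0(0)\cdot z\bigr)+\ell^2a\gamma(0)H_{d_S}+o(\ell^2), \tag{3.4}
$$
*where $H_u=\int_0^1\bigl(\Gamma_{(1-v)u+vd_I}-\Gamma_{d_I}\bigr)\,dv$.*

*Proof.* Duhamel's formula gives
$$
N(t)=P_{d_St}S(0)+P_{d_It}I(0)+\int_0^t\bigl(P_{d_I(t-u)}-P_{d_S(t-u)}\bigr)f(u)\,du .
$$
By (3.1) and Taylor's formula for $s_0$, the first two terms rescale to
$$
a\Gamma_{d_I}+b\Gamma_{d_S}+\ell^d\bigl(s_0(0)+\ell\nabla s_0(0)\cdot z\bigr)+o(\ell^{d+1}).
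$$
The integral is $O(t)$ in $L^1$, and the rescaling preserves $L^1$ norms. This proves (3.3). It also proves (3.4) if $d_S=d_I$, since the integral and $H_{d_S}$ then vanish.

Suppose $b=0$. Take a ball $B$ centred at zero with $\overline B\subset\Omega$ and $\overline B\cap K=\{0\}$. For small $u$, $P_{d_Su}S(0)$ is uniformly bounded on $B$ and differs from $S(u)$ by $O(u)$ in $L^1$. Hence
$$
\int_B\frac{SI}{N}(u)\le\int_B\min\{S(u),I(u)\}\le\int_B\min\{C,I(u)\}+O(u)\to0 .
$$
Together with (3.1), (3.2) and the continuity of $\gamma$, this yields
$$
\bigl\|\mathbf 1_Bf(u)+a\gamma(0)\Gamma_{d_Iu}\bigr\|_{L^1(\mathbb R^d)}\to0\qquad(u\downarrow0). \tag{3.5}
$$

Consider the Duhamel integral on $|x|<\sqrt t$. Replacing the Neumann kernels by Gaussians and $f$ by $\mathbf 1_Bf$ causes an exponentially small error. By (3.5), the integral is therefore
$$
a\gamma(0)\int_0^t\bigl(\Gamma_{d_S(t-u)+d_Iu}-\Gamma_{d_It}\bigr)\,du+o(t)
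$$
in $L^1$. Rescaling gives (3.4). ∎

## 4. Uniqueness after point introductions

**Theorem 4.1.** *Let $\theta,\tilde\theta\in\mathcal X_{\rm pt}$.*

1. *If $d_S\ne d_I$, then $\tilde J=J$ on $Q$ if and only if $\tilde\theta=\theta$.*
2. *If $d_S=d_I$, then $\tilde J=J$ on $Q$ if and only if $\tilde\theta=\theta_c$ for some $c>0$.*

*Proof.* By Proposition 2.1, only the forward implications need proof. Assume $\tilde J=J$ on $Q$, and set $h=\kappa/\tilde\kappa$.

*Step 1: the introductions and the infected diffusivity.* By analyticity, $\tilde I=hI$ for all $t>\max\{t_*,\tilde t_*\}$. In particular, $h=\tilde I(t_1)/I(t_1)\in\mathcal D$.

Each infected density becomes unbounded as $t$ decreases to its starting time, and is locally bounded afterwards. Thus $t_*=\tilde t_*$, and we shift this time to zero. Taking weak limits gives $\tilde K=K$ and $\tilde a_x=h(x)a_x$. By (3.1) and (3.2),
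$$
I(x,t)\sim a_x(4\pi d_It)^{-d/2}\qquad(x\in K,\ t\downarrow0).
$$
Comparison with the same formula for $\tilde I$ gives $\tilde d_I=d_I$.

*Step 2: $h$ is constant.* Let $V=q-\beta I/N$ and $\tilde V=\tilde q-\tilde\beta\tilde I/\tilde N$. Both are bounded. The equations for $I$ and $hI$ imply
$$
d_I(I\Delta h+2\nabla h\cdot\nabla I)=(V-\tilde V)hI. \tag{4.1}
$$
Put $F(v)=\prod_{x\in K}(v-h(x))$ and $w=F(h)I$. Then $w(t)\in\mathcal D$, and (4.1) gives
$$
(\partial_t-d_I\Delta)w=\bigl[F(h)V-F'(h)h(V-\tilde V)-d_IF''(h)|\nabla h|^2\bigr]I .
$$
The bracket is bounded. Also $\|w(t)\|_{L^1}\to0$ as $t\downarrow0$, because $F(h)$ vanishes on $K$. Duhamel's formula and (3.2) therefore give
$$
|F(h)|\,I(t)\le C\int_0^tP_{d_I(t-u)}I(u)\,du\le C't\,I(t),\qquad 0<t\le1 .
$$
Divide by $I(t)>0$ and let $t\downarrow0$. We obtain $F(h)\equiv0$. Thus $h$ takes finitely many values, and it is constant because $\Omega$ is connected.

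*Step 3: the net growth rate.* Now (4.1) gives $V=\tilde V$. At a point of $\Omega\setminus K$, both infected densities tend to zero as $t\downarrow0$, while $N$ and $\tilde N$ stay bounded below. Hence $\tilde q=q$. The remaining terms of $V=\tilde V$ give
$$
\tilde N=GN\quad\text{for all }t>0,\qquad G=h\tilde\beta/\beta . \tag{4.2}
$$
In particular, $G\in\mathcal D$. Place the origin at a point of $K$. By (3.3),
$$
ha\,\Gamma_{d_I}+\tilde b\,\Gamma_{\tilde d_S}=G(0)\bigl(a\Gamma_{d_I}+b\Gamma_{d_S}\bigr). \tag{4.3}
$$
This identity extends from the unit ball to $\mathbb R^d$ by analyticity.

*Step 4: the susceptible diffusivity.* Gaussians of distinct variances, together with the constant function, are linearly independent over the polynomials. This follows by comparing their decay at infinity.

Suppose $\tilde d_S\ne d_S$. At least one of these numbers differs from $d_I$. Since we seek a contradiction, we may exchange the two parameters and assume $d_S\notin\{d_I,\tilde d_S\}$. Then (4.3) forces $b=0$. It also forces either $\tilde b=0$ or $\tilde d_S=d_I$. Thus (3.4) applies to both solutions.

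Let $\mathcal V$ be the space of functions $p_1+p_2\Gamma_{d_I}$, where $p_1,p_2$ are polynomials of degree at most three. By Lemma A.2, $G(\ell z)$ differs on the unit ball from a quadratic polynomial by $o(\ell^2)$. The polynomial may depend on $\ell$. Insert this approximation and both expansions (3.4) into $\tilde N_\ell=G(\ell\,\cdot)N_\ell$. After division by $\ell^2$, we find that the distance from
$$
G(0)a\gamma(0)H_{d_S}-ha\tilde\gamma(0)H_{\tilde d_S}
$$
to $\mathcal V$ tends to zero. Since $\mathcal V$ is finite dimensional, this function belongs to $\mathcal V$. The identity again extends to $\mathbb R^d$.

We have $H_{d_I}=0$. Since $\partial_u\Gamma_u=\Delta\Gamma_u$,
$$
\Delta H_u=\frac{\Gamma_u-\Gamma_{d_I}}{u-d_I}-\Delta\Gamma_{d_I}\qquad(u\ne d_I).
$$
Apply $\Delta$ to the identity just obtained, and use $G(0)a\gamma(0)>0$. This expresses $\Gamma_{d_S}$ as a combination of $1,\Gamma_{d_I},\Gamma_{\tilde d_S}$ with polynomial coefficients, which is impossible. Hence $\tilde d_S=d_S$.

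*Step 5: the scale.* Since $\tilde f=\tilde V\tilde I=hf$, the function
$$
W=\tilde S-hS=(G-h)N
$$
solves the Neumann heat equation with diffusivity $d_S$. By (2.2), it converges uniformly to $(1-h)/|\Omega|$ as $t\to\infty$.

If $d_S\ne d_I$, the coefficient of $\Gamma_{d_I}$ in (4.3) gives $G(0)=h$. Then $W(0,t)=0$ for all $t$, so $h=1$ and $W\to0$ uniformly. The lower bound for $N$ in Lemma 3.1 gives $G\equiv1$. All coefficients and states now agree, and therefore $\tilde\theta=\theta$.

If $d_S=d_I$, both $N$ and $\tilde N$ solve the heat equation and converge to $1/|\Omega|$. Thus (4.2) again gives $G\equiv1$. With $c=1/h$, we have $\tilde\beta=c\beta$, $\tilde q=q$, $\tilde\kappa=c\kappa$, $\tilde I=I/c$ and $\tilde N=N$. This says $\tilde\theta=\theta_c$. ∎

## 5. Uniqueness and low-prevalence stability for distributed infections

### 5.1. The rescaled system

Let $\theta\in\mathcal X_{\rm dist}$ and $0<\varepsilon\le1$. We start the solution from $I(0)=\varepsilon i_0$ and $N(0)=N_0$. The choice $\varepsilon=1$ is the outbreak of Section 2. Write
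$$
N^{(0)}=P_{d_St}N_0,\qquad I=\varepsilon i,\qquad S=N^{(0)}+\varepsilon s,\qquad n=i+s,\qquad j=j_\theta^\varepsilon=\kappa i .
$$
Then $N=N^{(0)}+\varepsilon n$, $J=\varepsilon j$, and
$$
\partial_ti=d_I\Delta i+\phi,\qquad \partial_ts=d_S\Delta s-\phi,\qquad
\phi=qi-\varepsilon\beta\frac{i^2}{N},\qquad i(0)=-s(0)=i_0 . \tag{5.1}
$$
This system also makes sense at $\varepsilon=0$. If $\alpha=0$, then $n\equiv0$.

We call $\Theta\subset\mathcal X_{\rm dist}$ *bounded* if two conditions hold. First, $\beta,\gamma,\kappa$ are bounded over $\Theta$ in every $C^k(\overline\Omega)$. Second, the values of $\beta,\gamma,\kappa,d_S,d_I,i_0$ and $N_0-i_0$ lie in one compact subset of $(0,\infty)$. Let $\|\theta-\tilde\theta\|$ be the sum of the supremum distances between the components. We use three standard properties of (5.1).

**(F1)** For bounded $\Theta$, the functions $i,n,N^{(0)},1/i,1/N,1/N^{(0)}$ are bounded on $\overline\Omega\times[0,t_1]$. They are bounded in every $C^k(\overline\Omega\times[t',t_1])$ for $t'>0$. The bounds are uniform in $\theta\in\Theta$ and $\varepsilon\in[0,1]$. The pointwise bounds follow from (3.2) and $|\phi|\le\Lambda i$, and parabolic regularity gives the rest.

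**(F2)** For $t>0$, the solution is jointly real analytic in $(t,i_0,\varepsilon)$, with values in every $C^k(\overline\Omega)$. On a bounded time interval, this also holds for $i_0$ in a ball around zero in $C(\overline\Omega)$, where $N$ stays positive. To see this, adjoin the heat equation for $N^{(0)}$ and apply the result of [11] quoted in Lemma 3.1. Then solve the equations for the Laplacians and iterate elliptic regularity.

**(F3)** For bounded $\Theta$, we have $\|j^\varepsilon_\theta-j^\varepsilon_{\tilde\theta}\|_{L^2(Q)}\le C\|\theta-\tilde\theta\|$, uniformly in $\varepsilon$. Indeed, (F1) makes the reaction uniformly Lipschitz, and the energy estimate for the differences applies as in [8, Section 3.2].

### 5.2. Regular points

Let $\xi(x,t)$ list the spatial derivatives of $i$ of orders zero to four. If $\alpha\ne0$, include those of $n$ as well. Let $\zeta(x,t)$ be the corresponding list for $N^{(0)}$.

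Let $\mathcal W_x$ be the space of functions $t\mapsto p(\zeta(x,t))$, where $p$ is a polynomial of degree at most $11$. Its dimension is bounded and lower semicontinuous in $x$. It is therefore locally constant on a dense open set $\Omega'\subset\Omega$. This set does not depend on $i_0$ or $\varepsilon$.

We call $x_0\in\Omega'$ *regular for $(\theta,\varepsilon)$* if
$$
\sum_{|m|\le11}w_m(t)\,\xi(x_0,t)^m=0\quad\text{on }(t_0,t_1),\qquad w_m\in\mathcal W_{x_0},
$$
implies that all $w_m$ vanish. Here $m$ is a multi-index.

**Lemma 5.1.** *Let $x_0$ be regular for $(\theta,\varepsilon_*)$. Let $B$ be a sufficiently small ball around $x_0$, and let $\varepsilon$ be sufficiently close to $\varepsilon_*$. Then every point of $B$ is regular for $(\theta,\varepsilon)$.*

*Moreover, let $\Pi=\sum_{|m|\le11}A_m\xi^m$, where each $A_m$ is a polynomial of degree at most $11$ in $\zeta$ whose coefficients are smooth functions of $x$. Then*
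$$
\max_m\|A_m\|_{C^k(\overline B\times[t_0,t_1])}\le C_k\|\Pi\|_{C^k(\overline B\times[t_0,t_1])},
$$
*with $C_k$ independent of $\Pi$ and $\varepsilon$.*

*Proof.* Choose monomials $w_1,\dots,w_R$ in $\zeta$ that form a basis of $\mathcal W_{x_0}$. They form a basis at nearby points, since the dimension is locally constant. Hence $A_m=\sum_ra_{mr}(x)w_r(x,t)$.

The products $w_r\xi^m$ are independent functions of time at $x_0$. We can therefore choose times in $(t_0,t_1)$ at which their square evaluation matrix is invertible. By (F2), its determinant stays away from zero near $(x_0,\varepsilon_*)$. Its entries are bounded in every $C^k$ by (F1). Cramer's rule bounds $\|a_{mr}\|_{C^k}$ by $C_k\|\Pi\|_{C^k}$. ∎

**Proposition 5.2.** *Fix the coefficients, $N_0$ and $\varepsilon\in[0,1]$. For almost every $i_0$, the regular points form a dense open subset of $\Omega$.*

*Proof.* Fix $x_0\in\Omega'$. It suffices to find a nonzero analytic function of $i_0$ that vanishes whenever $x_0$ is not regular. We can then let $x_0$ run through a countable dense set and use Lemma 5.1.

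Let $T_t$ be the derivative at $i_0=0$ of $i_0\mapsto\xi(x_0,t)$. The vector $T_tv$ is computed from the linear system
$$
\partial_ti=d_I\Delta i+qi,\qquad \partial_ts=d_S\Delta s-qi,\qquad i(0)=-s(0)=v . \tag{5.2}
$$

*Claim.* Suppose that the components of $T_{\tau_1},\dots,T_{\tau_b}$, $b\ge0$, are linearly independent functionals. Then they remain independent when the components of $T_t$ are added, for every sufficiently small $t>0$.

To prove this, let $\widehat T_\ell$ be $T_{\ell^2}$ with each derivative of order $k$ multiplied by $\ell^k$. Interior parabolic estimates give $|\widehat T_\ell v|\le C\|v\|_\infty$ for small $\ell$.

For $\varphi\in C_c^\infty(\mathbb R^d)$, put $v_\ell=\varphi((\cdot-x_0)/\ell)$. In (5.2), $i=P_{d_It}v_\ell+O(t)$ and $s=-P_{d_St}v_\ell+O(t)$ uniformly. By (3.1), the parabolically rescaled solutions converge locally uniformly to heat evolutions on $\mathbb R^d$. Interior estimates give convergence of their derivatives at positive times. Thus $\widehat T_\ell v_\ell\to\widehat T\varphi$, where $\widehat T\varphi$ lists the derivatives at zero of
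$$
\Gamma_{d_I}*\varphi\quad\text{and, if }\alpha\ne0,\quad(\Gamma_{d_I}-\Gamma_{d_S})*\varphi .
$$
The derivatives of Gaussians of distinct variances are linearly independent, so $\widehat T$ is onto. At each fixed time we have $T_{\tau_k}v_\ell\to0$, because $\|v_\ell\|_{L^2}\to0$.

If the claim fails, then along a sequence $\ell\to0$ there are relations
$$
\lambda_\ell\cdot\widehat T_\ell+\sum_k\mu_{\ell,k}\cdot T_{\tau_k}=0
$$
whose coefficient vectors have unit length. Pass to a limit $(\lambda,\mu)$ of these vectors. Evaluation at $v_\ell$ gives $\lambda\cdot\widehat T\varphi=0$ for all $\varphi$, so $\lambda=0$. Evaluation at an arbitrary fixed $v$ then gives $\sum_k\mu_k\cdot T_{\tau_k}=0$, so $\mu=0$. This contradiction proves the claim.

Let $w_1,\dots,w_R$ be a basis of $\mathcal W_{x_0}$, and let $L$ be the number of multi-indices with $|m|\le11$. By analyticity, the $w_r$ are independent on every interval $(0,t)$. We can therefore choose times $\tau_{lp}$, $1\le l\le L$, $1\le p\le R$, one after another and each sufficiently small, so that:

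- the components of all the $T_{\tau_{lp}}$ are independent;
- for each $l$, the matrix $(w_r(\tau_{lp}))_{r,p}$ is invertible.

Consider the following polynomial in free vectors $z_{lp}$:
$$
\Psi\bigl((z_{lp})\bigr)=\det\bigl(w_r(\tau_{lp})\,z_{lp}^m\bigr)_{(l,p),(m,r)} .
$$
It is not identically zero. Indeed, take $z_{lp}=z_l$ with $(z_l^m)_{l,m}$ invertible. By the second property, a null vector $(a_{mr})$ satisfies $\sum_ma_{mr}z_l^m=0$ for all $l,r$, and so it vanishes.

By the first property, $i_0\mapsto(\xi(x_0,\tau_{lp}))_{l,p}$ is a submersion at zero. Its composition with $\Psi$ is therefore not identically zero near zero. By (F2), the composition is analytic on the union of $\mathcal U(N_0)$ and a ball around zero. This union is connected, so the composition is not identically zero on $\mathcal U(N_0)$.

Wherever the composition is nonzero, the functions $w_r\xi^m$ are independent on $(0,\infty)$. By time analyticity they are independent on $(t_0,t_1)$, and $x_0$ is regular. ∎

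### 5.3. Stability and uniqueness

In the next theorem only $\theta$ has to be regular. The second parameter need not be close to it.

**Theorem 5.3.** *Let $\Theta$ be bounded, $\theta\in\Theta$ and $\varepsilon_*\in[0,1]$. Let $B$ be a sufficiently small ball around a point that is regular for $(\theta,\varepsilon_*)$. There is $C<\infty$ such that the following holds for all $\tilde\theta\in\Theta$ and all $\varepsilon\in(0,1]$ sufficiently close to $\varepsilon_*$. Put*
$$
\delta=\|\tilde j-j\|_{C^{10}(\overline B\times[t_0,t_1])},\qquad h=\kappa/\tilde\kappa,\qquad G=h\tilde\beta/\beta .
$$
*Then, on $B\times[t_0,t_1]$,*
$$
|\tilde d_I-d_I|+|\tilde q-q|+|\nabla h|\le C\delta, \tag{5.3}
$$
$$
|\tilde N-GN|\le C\delta/\varepsilon, \tag{5.4}
$$
$$
|\tilde d_S-d_S|+|d_I-d_S|\,|\tilde\beta-\beta|\le C\delta/\varepsilon^2 . \tag{5.5}
$$

*Proof.* Write $O_k(\eta)$ for a function whose norm in $C^k(\overline B\times[t_0,t_1])$ is at most $C\eta$. Set $y=1/N$, $\tilde y=1/\tilde N$ and $g=1/G$. We use (F1) throughout.

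*Step 1: elimination of the hidden population.* We have $\tilde i=hi+O_{10}(\delta)$. Substitute this into the equation for $\tilde i$, divide by $h$, and subtract the equation for $i$. The result is
$$
a_2\Delta i+a_1\cdot\nabla i+a_0i=\varepsilon\tilde\beta h\,i^2(\tilde y-gy)+O_8(\delta), \tag{5.6}
$$
where
$$
a_2=\tilde d_I-d_I,\qquad a_1=2\tilde d_I\frac{\nabla h}{h},\qquad a_0=\tilde q-q+\tilde d_I\frac{\Delta h}{h}.
$$
Estimate (5.3) follows once $a_0,a_1,a_2=O_1(\delta)$, because the bound on $a_1$ then controls $\Delta h$.

If $\delta\ge\varepsilon$, the right side of (5.6) is $O_8(\delta)$, and Lemma 5.1 gives these bounds. In this case (5.4) and (5.5) follow from boundedness. We may thus assume $\eta:=\delta/\varepsilon\le1$.

Define
$$
e_k=\frac{a_k}{\varepsilon\tilde\beta h},\qquad Ev=e_2\Delta v+e_1\cdot\nabla v+e_0v,\qquad \mathcal E=\frac{Ei}{i^2},\qquad Y=gy+\mathcal E .
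$$
Then (5.6) says that
$$
\tilde y=Y+O_k(\eta) \tag{5.7}
$$
with $k=8$.

*Step 2: the compatibility condition.* Put $D=\tilde d_S$ and
$$
\mathcal P[u]=u(\partial_tu-D\Delta u)+2D|\nabla u|^2+\varepsilon\tilde\alpha\,u^3\Delta(hi).
$$
The equation $\partial_t\tilde N=D\Delta\tilde N+\varepsilon\tilde\alpha\Delta\tilde i$ gives $\mathcal P[\tilde y]=O_8(\varepsilon\delta)$. Hence, whenever (5.7) holds with $2\le k\le8$,
$$
\mathcal P[Y]=O_{k-2}(\eta).
$$

We remove the time derivatives from $\mathcal P[Y]$ by using
$$
\partial_ti=\mathcal Li-\varepsilon\beta yi^2,\qquad
\partial_ty=-y^2(d_S\Delta N+\varepsilon\alpha\Delta i),\qquad \mathcal L=d_I\Delta+q .
$$
Then $i^6N^4\mathcal P[Y]$ is a polynomial of degree at most $11$ in the spatial derivatives of $i$ and $N$ of orders zero to four. Its coefficients depend only on $x$. Substitute $N=N^{(0)}+\varepsilon n$, apply Lemma 5.1, and retain the monomials that do not contain $n$ or its derivatives. This gives the following rule.

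> Expand $\mathcal P[Y]$ in monomials in $i^{\pm1}$ and the derivatives of $i$. Each coefficient, evaluated with $N^{(0)}$ in place of $N$, is $O_{k-2}(\eta)$.

We need only the terms that are homogeneous of degree $-1$ in $i$ and its derivatives. With $\mathcal E'[v]=i^{-2}Ev-2i^{-3}(Ei)v$, their sum is
$$
\begin{aligned}
&gy\bigl(\mathcal E'[\mathcal Li]-D\Delta\mathcal E+3\varepsilon\tilde\alpha\,\mathcal E^2\Delta(hi)\bigr)+4D\nabla(gy)\cdot\nabla\mathcal E\\
&\qquad-\mathcal E\bigl(d_Sgy^2\Delta N+D\Delta(gy)+\varepsilon\mathcal E'[\beta yi^2]\bigr),
\end{aligned} \tag{5.8}
$$
where
$$
\Delta\mathcal E=i^{-2}\Delta(Ei)-4i^{-3}\nabla i\cdot\nabla(Ei)-2i^{-3}(Ei)\Delta i+6i^{-4}(Ei)|\nabla i|^2 . \tag{5.9}
$$

*Step 3: the coefficients of $E$.* In (5.8), the monomial $i^{-3}(\partial_1i)(\partial_1^3i)$ arises only from the second term of (5.9). Its coefficient is $4Dgy\,e_2$. The rule gives $e_2=O_6(\eta)$. We may therefore delete $e_2$ from $E$, and (5.7) holds with $k=6$.

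Apply Step 2 to this new $E$. Since $E$ now has order one, $E(\beta yi^2)$ is divisible by $i$. The terms of (5.8) with the factor $i^{-4}$ are consequently
$$
gy\,i^{-4}\Bigl[-6D(e_1\cdot\nabla i)|\nabla i|^2+3\varepsilon\tilde\alpha(e_1\cdot\nabla i)^2(h\Delta i+2\nabla h\cdot\nabla i)\Bigr].
$$
Let $e_{1p}$ be the $p$th component of $e_1$. The coefficients of $i^{-4}(\partial_pi)^2\partial_p^2i$ and $i^{-4}(\partial_pi)^3$ give, respectively,
$$
\varepsilon\tilde\alpha e_{1p}^2=O_4(\eta),\qquad
\varepsilon\tilde\alpha e_{1p}^2\,\partial_ph-De_{1p}=O_4(\eta).
$$
Thus $e_1=O_4(\eta)$. Delete $e_1$ as well, so that $\mathcal E=e_0/i$ and (5.7) holds with $k=4$.

The coefficient of $i^{-3}(\partial_1i)^2$ in (5.8) is now $-2Dgy\,e_0$. A third application of Step 2 gives $e_0=O_2(\eta)$.

We have shown that $a_0,a_1,a_2=O_2(\delta)$, which proves (5.3). We also have $\tilde y=gy+O_2(\eta)$. Hence $\tilde N=GN+O_2(\eta)$, which proves (5.4).

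*Step 4: the scale.* Substitute the last relation into the equation for $\tilde N$:
$$
G(d_S\Delta N+\varepsilon\alpha\Delta i)-\tilde d_S\Delta(GN)-\varepsilon\tilde\alpha\Delta(hi)=O_0(\eta).
$$
Write $N=N^{(0)}+\varepsilon n$ and apply Lemma 5.1. The coefficient of $\partial_1^2i$ gives
$$
|G\alpha-h\tilde\alpha|\le C\delta/\varepsilon^2 . \tag{5.10}
$$

If $\alpha=0$, then (5.10) and (5.3) give (5.5). If $\alpha\ne0$, the coefficient of $\partial_1^2n$ is $\varepsilon G(d_S-\tilde d_S)$. Thus $|\tilde d_S-d_S|\le C\delta/\varepsilon^2$, and the same bound holds for $|\tilde\alpha-\alpha|$. Finally,
$$
G\alpha-h\tilde\alpha=h\bigl[\alpha(\tilde\beta-\beta)/\beta+\alpha-\tilde\alpha\bigr],
$$
so (5.10) completes the proof of (5.5). ∎

**Theorem 5.4.** *Fix positive smooth $\beta,\gamma,\kappa$, diffusivities $d_S,d_I$, and a positive continuous $N_0$ of unit mass. For almost every $i_0\in\mathcal U(N_0)$, the following statements hold for all $\tilde\theta\in\mathcal X_{\rm dist}$.*

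1. *If $d_S\ne d_I$, then $\tilde J=J$ on $Q$ if and only if $\tilde\theta=\theta$.*
2. *If $d_S=d_I$, then $\tilde J=J$ on $Q$ if and only if $\tilde\theta=\theta_c$ for some $c>0$.*
3. *Suppose $d_S\ne d_I$ and $\tilde J=J$ on $\omega\times(t_0,t_1)$, where $\omega\subset\Omega$ is open and nonempty. Then $\tilde d_S=d_S$ and $\tilde d_I=d_I$. On $\omega$ we have $\tilde\beta=\beta$, $\tilde\gamma=\gamma$, and $\tilde I/\tilde N=I/N$ for all $t>0$.*

*Proof.* Choose $i_0$ as in Proposition 5.2 with $\varepsilon=1$. Suppose that the reports agree over $\omega$. Apply Theorem 5.3 with $\Theta=\{\theta,\tilde\theta\}$, $\varepsilon=\varepsilon_*=1$ and $\delta=0$ at each regular point of $\omega$. We get $\tilde d_S=d_S$ and $\tilde d_I=d_I$. By density and continuity, on $\omega$ we also get
$$
\tilde q=q,\qquad \nabla h=0,\qquad \tilde N=GN,\qquad \alpha(\tilde\beta-\beta)=0 .
$$
The identities $\tilde N=GN$ and $\tilde I=hI$ extend to all $t>0$ by analyticity.

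If $\alpha\ne0$, then $\tilde\beta=\beta$ and $G=h$, which proves the third statement. When $\omega=\Omega$, the function $h$ is constant, and (2.2) gives $h=1$. Letting $t\downarrow0$ identifies the initial states and proves the first statement.

If $\alpha=0$, the last paragraph of the proof of Theorem 4.1 gives $\tilde\theta=\theta_{1/h}$. The converse is Proposition 2.1. ∎

When $d_S=d_I$, the value of $\kappa$ or of $\gamma$ at a single point fixes $c$. In particular, for the outbreaks covered by Theorems 4.1 and 5.4, exact prevalence data ($\kappa\equiv1$) determine $\beta$ and $\gamma$ separately for all diffusivities. No incidence data are needed.

The power of $\varepsilon$ in (5.5) cannot be improved.

**Proposition 5.5.** *For every $\theta\in\mathcal X_{\rm dist}$, $c>1$ and $k\ge0$, there is $C<\infty$ such that*
$$
\|j^\varepsilon_{\theta_c}-j^\varepsilon_\theta\|_{C^k(\overline Q)}\le C\varepsilon^2,\qquad 0<\varepsilon\le1 .
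$$

*Proof.* Use the subscript $c$ for the solution with parameter $\theta_c$, and put $v=ci_c-i$. Then $j_{\theta_c}^\varepsilon-j_\theta^\varepsilon=\kappa v$. The two solutions have the same $N^{(0)}$, so
$$
\partial_tv=d_I\Delta v+\Bigl(q-\varepsilon\beta\frac{ci_c+i}{N_c}\Bigr)v+\varepsilon^2\beta\,\frac{i^2(n_c-n)}{NN_c},\qquad v(0)=0 .
$$
By (F1) and the maximum principle, $|v|\le C\varepsilon^2$ up to time $t_1$. Parabolic regularity on $[t_0/2,t_1]$ gives the bounds for the derivatives on $\overline Q$. ∎

## 6. Posterior uncertainty in the reproduction number and the reporting fraction

Let $\mathbb W$ be Gaussian white noise on $Q$. We observe
$$
\mathsf Y=\varepsilon j^\varepsilon_{\theta^\dagger}+\varepsilon\sigma\mathbb W .
$$
Thus $\sigma$ is the noise level relative to the size of the infection. The scaling in [8] corresponds to fixed $\sigma$.

Let $\mu_0$ be a Borel prior on a bounded set $\Theta\ni\theta^\dagger$. The posterior is
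$$
\mu^{\mathsf Y}(d\theta)\propto\exp\Bigl(\frac{\langle \mathsf Y,j^\varepsilon_\theta\rangle}{\varepsilon\sigma^2}-\frac{\|j^\varepsilon_\theta\|_{L^2}^2}{2\sigma^2}\Bigr)\mu_0(d\theta).
$$
We assume that, for every $\tau>0$,
$$
\mu_0\bigl(\|\theta-\theta^\dagger\|\le\rho\bigr)\ge\exp(-\rho^{-\tau})\quad\text{for all sufficiently small }\rho. \tag{6.1}
$$

For an example, suppose that the initial profiles are also bounded over $\Theta$ in every $C^k$. A minimal $\rho$-net of $\Theta$ then has log-cardinality $O(\rho^{-\tau})$ for every $\tau>0$. As in [10], give weight $2^{-k}$ to the uniform law on a minimal $2^{-k}$-net, for $k\ge1$. The resulting prior satisfies (6.1) at every $\theta^\dagger\in\Theta$.

**Theorem 6.1.** *Consider a sequence of experiments with $\sigma\to0$ and $\varepsilon\to\varepsilon_*\in[0,1]$. Assume (6.1). Assume also that the set $\Omega_0$ of regular points for $(\theta^\dagger,\varepsilon_*)$ is dense, as it is for almost every initial infection.*

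1. *Almost surely, the posterior law of $(q,d_I)$ concentrates at its true value in the supremum norm. If $\lambda_*^\dagger\ne0$, the posterior probability of $\{\mathcal R_0>1\}$ tends to $\mathbf 1_{\{\lambda_*^\dagger>0\}}$.*
2. *Suppose $d_S^\dagger\ne d_I^\dagger$ and $\sigma\le\varepsilon^{2+a}$ for some $a>0$. Almost surely, the posterior law of $(\beta,\gamma,r,d_S,\mathcal R_0)$ also concentrates at its true value, with the supremum norm for the functions. Moreover, for every compact $\Omega_1\subset\Omega_0$ and every $\tau>0$, almost surely*
$$
\mu^{\mathsf Y}\Bigl(\sup_{\Omega_1}\bigl(|\beta-\beta^\dagger|+|\gamma-\gamma^\dagger|\bigr)+|d_S-d_S^\dagger|>\sigma^{1-\tau}\varepsilon^{-2}\Bigr)\to0 .
$$
3. *Suppose $\sigma\ge\varepsilon^2$, and fix $c>1$. No sequence of tests between $\theta^\dagger$ and $\theta_c^\dagger$ has both error probabilities tending to zero. This statement needs neither (6.1) nor regularity.*

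*Proof.* Put $u_\theta=j_\theta^\varepsilon-j_{\theta^\dagger}^\varepsilon$. The posterior density is proportional to $e^{-\Phi(\theta)}$, where
$$
\Phi(\theta)=\frac{\|u_\theta\|_{L^2}^2}{2\sigma^2}-\frac{\langle\mathbb W,u_\theta\rangle}{\sigma}.
$$
Fix $0<\tau<1/2$. By (F1), Sobolev embedding and interpolation,
$$
\|u_\theta\|_{C^{10}(\overline Q)}+\|u_\theta\|_{H^{d+1}(Q)}\le C\|u_\theta\|_{L^2}^{1-\tau}, \tag{6.2}
$$
uniformly in $\theta$ and $\varepsilon$. The embedding $H^{d+1}(Q)\subset L^2(Q)$ is Hilbert–Schmidt, so $\mathbb W\in H^{d+1}(Q)^*$ almost surely. Hence $|\langle\mathbb W,u_\theta\rangle|\le Z\|u_\theta\|_{L^2}^{1-\tau}$ for an almost surely finite $Z$.

If $\|u_\theta\|_{L^2}\ge\sigma^{1-\tau}$, the second term of $\Phi$ is at most $2Z\sigma^{\tau^2}$ times the first in absolute value. Thus eventually $\Phi\ge\sigma^{-2\tau}/4$ on this set. If $\|\theta-\theta^\dagger\|\le\sigma^2$, then (F3) shows that eventually $\Phi\le1$. By (6.1), this second set has prior mass at least $\exp(-\sigma^{-\tau})$. Therefore
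$$
\mu^{\mathsf Y}\bigl(\|u_\theta\|_{L^2}\ge\sigma^{1-\tau}\bigr)\le\exp\bigl(1+\sigma^{-\tau}-\tfrac14\sigma^{-2\tau}\bigr)\to0 .
$$
By (6.2), the sets
$$
\Theta_\sigma=\{\theta\in\Theta:\|u_\theta\|_{C^{10}(\overline Q)}\le\sigma^{1-2\tau}\}
$$
have posterior probability tending to one. Since $\tau$ is arbitrary, Theorem 5.3 and a finite cover of $\Omega_1$ give the rate in the second statement.

For the global assertions, take any sequence $\tilde\theta\in\Theta_\sigma$. Every subsequence has a further subsequence along which the coefficients converge in $C^1(\overline\Omega)$. Apply Theorem 5.3 with $\theta=\theta^\dagger$. By (5.3) and the density of $\Omega_0$, the limit has the true $q$ and $d_I$, and $h$ tends to a constant $h_\infty$. This proves the first statement, by the continuity of $\lambda_*$.

Under the hypotheses of the second statement, choose $\tau$ with $1-2\tau>2/(2+a)$. Then $\sigma^{1-2\tau}/\varepsilon^2\to0$. By (5.5), the limit also has the true $\beta$ and $d_S$, and hence the true $\gamma$ and $\mathcal R_0$. By (5.4), $\tilde N(t_1)-h_\infty N(t_1)\to0$ pointwise on $\Omega_0$. These functions are equicontinuous by (F1), so the convergence is uniform on $\overline\Omega$. Integration and (2.2) give $h_\infty=1$. Thus $\kappa$ and $r=\kappa/\gamma$ converge to their true values.

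For the third statement, the two data laws are Gaussian shifts at standardized distance $\|j^\varepsilon_{\theta_c^\dagger}-j^\varepsilon_{\theta^\dagger}\|_{L^2}/\sigma$. By Proposition 5.5, this is at most $C\varepsilon^2/\sigma\le C$. Their total variation distance is therefore bounded away from one. ∎

## 7. Discussion

For the outbreaks covered by Theorems 4.1 and 5.4, an unknown reporting fraction does not hide the threshold. The reports determine $q$, both diffusivities, and the reporting rate $\kappa$ up to one constant. That constant sets the scale of both the true prevalence and $1-1/\mathcal R_0$. It is determined exactly when infection changes mobility.

The low-prevalence estimates show how weak this last signal is. In the unscaled reports, the threshold is visible at order $\varepsilon$. The saturation term computed in [8] has order $\varepsilon^2$, but the substitution $\theta\mapsto\theta_c$ leaves its contribution to the reports unchanged. The scale of the infection enters only at order $\varepsilon^3$. The posterior can therefore settle the question of persistence at noise levels where the number of unreported infections cannot be learned.

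**Concluding remarks.** The results concern spatially resolved reports from a deterministic epidemic with standard incidence, constant diffusivities and time-independent coefficients. The constants in Theorem 5.3 depend on the true solution and may be large. We have not proved a stability estimate for point introductions, or a convergence rate for $\mathcal R_0$ itself. The exceptional set in Theorem 5.4 can be nonempty, as Remark 2.2 shows, and we have not classified it. A natural next question is whether the dichotomy holds for every nonzero bounded initial infection that vanishes on some open set.

## Appendix A. Two auxiliary lemmas

**Lemma A.1.** *Let $e_1,e_2,\dots$ span a dense subspace of $C(\overline\Omega)$. Let $u=\sum_kX_ke_k$ converge uniformly almost surely, where the $X_k$ are independent and have no atoms. Then $i_0=N_0/(1+e^{-u})$ lies outside any given thin set with probability one.*

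*Proof.* The map $u\mapsto i_0$ is analytic and maps $C(\overline\Omega)$ onto $\mathcal U(N_0)$. It suffices to treat the zero set of one nonzero analytic function $F$ on $C(\overline\Omega)$.

At each zero of $F$, some iterated derivative in the directions $e_k$ is nonzero. Otherwise all derivatives would vanish there by density, and $F$ would vanish identically. Choosing a derivative of least order shows that the zero set is covered by countably many sets
$$
\{F_1=0,\ \partial_{e_k}F_1\ne0\},
$$
where $F_1$ is $F$ or one of its iterated derivatives. Such a set meets each line parallel to $e_k$ in a countable set. Conditioning on all coefficients except $X_k$ shows that it has probability zero. ∎

The lemma allows smooth $e_k$ and bounded, rapidly decreasing $X_k$. The generic statements of Sections 5 and 6 therefore apply almost surely to smooth random initial infections as well.

**Lemma A.2.** *Let $G\in\mathcal D$ and $0\in\Omega$. Let $B_\ell$ be the ball of radius $\ell$ around zero. Then*
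$$
\inf_{\deg p\le2}\|G-p\|_{L^\infty(B_\ell)}=o(\ell^2)\qquad(\ell\downarrow0).
$$

*Proof.* Fix $\eta>0$ and a ball $B\Subset\Omega$ around zero. Choose a smooth $g$ with $|\Delta G-g|\le\eta$ on $B$. Let $G_1$ be the Newtonian potential with $\Delta G_1=(\Delta G-g)\mathbf 1_B$. Then $G-G_1$ is smooth in $B$, so it is within $O(\ell^3)$ of its quadratic Taylor polynomial on $B_\ell$.

Calderón–Zygmund operators map $L^\infty$ boundedly into BMO. Together with the John–Nirenberg inequality [20, Chapter IV], this gives, for a fixed $p>d$,
$$
\|D^2G_1-(D^2G_1)_{B_\ell}\|_{L^p(B_\ell)}\le C\eta\,\ell^{d/p},
$$
where the subscript denotes the mean. By the Poincaré–Sobolev inequality, $G_1$ is within $C\eta\ell^2$ of a quadratic polynomial on $B_\ell$. Let $\ell\downarrow0$ and then $\eta\downarrow0$. ∎
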